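# When Is Privacy Free? A Square-Root Law for Coded Gradient Aggregation in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), receiver noise can mask individual records. Liu and Simeone showed that, at low signal-to-noise ratio (SNR), it provides $(\epsilon,\delta)$-differential privacy (DP) at no loss relative to non-private *uncoded* transmission. This paper asks how far that conclusion extends when the reference is the best non-private protocol, with arbitrary coding, feedback and bandwidth. We study the averaging of gradients from any compact convex set over a unit-gain Gaussian channel with an average energy constraint.

For orthogonal multiple access (OMA) with at least $1/s$ devices and $\epsilon\le\frac12\ln(1/\delta)$, every protocol with total SNR $s$ has a private counterpart with SNR $s+s'$. Its mean squared error is at most $1+18\sqrt s/s'$ times the sum of the original error and the error floor of the Gaussian mechanism. A lower bound for all interactive private protocols shows that this factor is optimal up to an absolute constant for small $s$ and $s\le s'\le\sqrt s$. The example has high dimension, polynomially small $\delta$ and sufficiently many devices, and it lies in the region where uncoded transmission has free privacy.

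For non-orthogonal multiple access (NOMA), the square-root penalty disappears in the limit of many devices. With any SNR above $4s$ and an arbitrarily small increase in $\delta$, the private error is at most the non-private optimum plus the error of a trusted curator.

## I. Introduction

A device in a wireless FL system has limited energy, and it must not reveal too much about any one record. Liu and Simeone [1] observed that the first constraint can enforce the second. If gradients are sent uncoded and the SNR is below a threshold, the channel noise already guarantees DP at full power. Above the threshold, the error stays at a floor set by the privacy level. The error is thus the larger of a channel term and a privacy term.

The channel term in [1] is that of uncoded transmission. When gradients have structure, coding can make it far smaller. This raises the question of whether a private protocol can keep the coding gain. We show that under OMA this takes, in the worst case, an SNR of order $\sqrt s$ in place of a small SNR $s$. Under NOMA with sufficiently many devices, a constant factor in power is enough.

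### A. Wireless Federated Learning

Channel noise was used as a privacy mechanism in [1]–[3], and later with multi-antenna receivers in [4], [5]. These works optimize the parameters of linear transmission schemes. Without privacy, schemes based on sparsification [6] or on sampling the vertices of a polytope [7] exploit the geometry of the gradients. Our non-private benchmark includes all such schemes.

### B. Differential Privacy Under Communication Constraints

With one record per device, Chen, Kairouz and Özgür [8] showed that the error of mean and frequency estimation is set by the stricter of the privacy and communication constraints. Related results with a trusted server appear in [9]. General methods compress a given private mechanism [10]–[12], at a cost that depends on that mechanism and not on what the non-private task needs. For a different resource, privacy can greatly increase the memory of streaming algorithms [13]. To our knowledge, no earlier work determines the worst-case cost of combining privacy with a channel constraint for general gradient sets and many records per device.

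### C. Contributions and Organization

- **A limit on non-private coding gains under OMA.** With at least $1/s$ devices, we prove a converse for all non-private protocols and all convex gradient sets (Lemma 2). It implies that an additional SNR of order $\sqrt s$ suffices to match any such protocol privately, up to a constant factor and the Gaussian floor (Theorem 1).
- **A matching example.** We construct a polytope on which this trade-off is tight, with no logarithmic gap, for small $s$, large dimension and enough devices (Theorem 2 and Corollary 1).
- **An additive law for NOMA.** As the number of devices tends to infinity, the channel and privacy costs at most add for every convex gradient set, given a power factor above four and a slightly larger $\delta$ (Theorem 3).

Several tools are borrowed. The OMA scheme combines the projection mechanism [14] with hybrid digital-analog transmission [15]. The converses use the van Trees argument [16], and build on the bound of Barnes and Özgür [17] on Fisher information for sub-Gaussian scores. The NOMA scheme uses dummy messages as in the shuffle model [18], [19], and the reduction to additive noise of [20].

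Section II gives the model. Sections III and IV treat OMA and NOMA, and Section V concludes. The longer proofs are in the Appendix.

## II. Models and Definitions

### A. Learning Protocol

Each of $K$ devices holds $D$ records. We identify a record with its sample gradient, which lies in a known compact convex set $\mathcal G\subset\mathbb R^d$. Assumption 3 of [1] is the case in which $\mathcal G$ is a ball. Let $g_k$ be the average of the records of device $k$, and let $\bar g=K^{-1}\sum_kg_k$. The server outputs an estimate $\hat g$. The *error* of a protocol is the supremum of $\mathsf E\|\hat g-\bar g\|^2$ over all data sets.

This error governs the optimality gap. If the global loss $F$ is $L$-smooth and satisfies the Polyak–Łojasiewicz inequality with constant $\mu$, a gradient step of size $1/L$ gives

$$\mathsf E[F(w^{(t+1)})-F^*]\le\Big(1-\frac\mu L\Big)\mathsf E[F(w^{(t)})-F^*]+\frac{\mathsf E\|\hat g-\bar g\|^2}{2L}.\tag{1}$$

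Conversely, the sample loss $-\langle w,u\rangle$, $u\in\mathcal G$, with regularizer $\|w\|^2/2$ satisfies Assumptions 1–3 of [1] with $L=\mu=1$. Its gap is $\|w-\bar g\|^2/2$, where $\bar g$ is the average of the vectors $u$. Our lower bounds therefore apply to complete training procedures with any number of rounds.

### B. Communication Model

A protocol uses the channel any finite number of times. In use $i$ the server receives

$$y_i=\sum_{k=1}^Kx_{k,i}+z_i,\qquad z_i\sim\mathcal N(0,1)\ \text{i.i.d.}$$

The symbol $x_{k,i}$ may depend on the data and private coins of device $k$, on public coins, and on $y_1,\dots,y_{i-1}$. Private coins are independent across devices. The server's view $Y$ consists of the public coins and all outputs.

Under OMA, only one device may transmit in each use. It is selected by the public coins and the past outputs. Under NOMA there is no such restriction.

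A protocol has *SNR $s$* if, for every device and data set,

$$\sum_ix_{k,i}^2\le b_k\ \text{ for all output sequences},\qquad \mathsf E\,b_k\le ds,\tag{2}$$

where $b_k$ is a function of the device's data and the coins. Thus $s$ is the total energy per model coordinate. In the notation of [1], $T$ iterations with unit gains correspond to $s=T\cdot\mathsf{SNR}_{\max}$.

### C. Differential Privacy

A protocol is $(\epsilon,\delta)$-DP if

$$\Pr(Y\in\mathcal E\mid\mathcal D)\le e^\epsilon\Pr(Y\in\mathcal E\mid\mathcal D')+\delta$$

for every event $\mathcal E$ and all data sets $\mathcal D,\mathcal D'$ that differ in one record. We write $\lambda=\ln(1/\delta)$.

We use three facts about zero-concentrated DP (zCDP) [21]:

- Adding $\mathcal N(0,I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/2$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\lambda},\delta)$-DP.

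### D. Benchmarks

Let $M_{\rm O}(s)$ and $M_{\rm N}(s)$ be the infimum of the error over all OMA and NOMA protocols with SNR $s$. Let $M_{\rm O}^{\epsilon,\delta}(s)$ and $M_{\rm N}^{\epsilon,\delta}(s)$ be the same infima over $(\epsilon,\delta)$-DP protocols.

Call a matrix $\Sigma\succ0$ *admissible* if

$$\|\Sigma^{-1/2}(u-u')\|^2\le\frac{D^2\epsilon^2}{9\lambda}\quad\text{for all }u,u'\in\mathcal G,\tag{3}$$

and let $\Phi$ be the infimum of $\operatorname{tr}\Sigma$ over admissible matrices. The *Gaussian floor* $\Phi/K$ is the error caused by adding such noise to every local gradient. See [22] for the near-optimality of Gaussian noise among unbiased mechanisms. If $\mathcal G$ lies in the unit ball, then

$$\Phi\le36\,d\lambda/(D\epsilon)^2.\tag{4}$$

For the unit ball and $\epsilon\le\lambda/2$, the OMA scheme of [1] has error of order $\max\{1/(Ks),\,d\lambda/(KD^2\epsilon^2)\}$. The corresponding target against a coded reference is $M_{\rm O}(s)+\Phi/K$.

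## III. Orthogonal Multiple Access

Throughout this section, $0<\delta\le1/4$ and $0<\epsilon\le\lambda/2$. We first make an arbitrary protocol private and bound its error. We then show that the bound cannot be improved.

### A. Differential Privacy Analysis

Fix an OMA protocol $\Pi$ with SNR $s$ and error $m$, and an admissible $\Sigma$ with trace $\phi$. Define

$$\tau=\sqrt{ds/\phi},\qquad A=(\Sigma^{-1}+\tau^2I)^{1/2},\qquad\|v\|_A^2=v^{\mathsf T}Av.$$

Let $\operatorname{proj}$ be the projection onto $\mathcal G$ in the norm $\|\cdot\|_A$, and set

$$r=\sup_{g\in\mathcal G}\mathsf E\,\|\operatorname{proj}(g+\Sigma^{1/2}n)-g\|_A^2,\qquad n\sim\mathcal N(0,I).$$

**Algorithm 1 (private version of $\Pi$ with additional SNR $s'$).** Let $B=\Sigma+\frac r{ds'}A^{-1}$.

1. Device $k$ privately draws $n_k\sim\mathcal N(0,I)$ and computes the coarse gradient $c_k=\operatorname{proj}(g_k+\Sigma^{1/2}n_k)$.
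2. The devices run $\Pi$, with device $k$ using $D$ copies of $c_k$ as its data.
3. In its own block of $d$ uses, device $k$ sends $B^{-1/2}(g_k-c_k)$ uncoded.
4. The server multiplies these $K$ blocks by $B^{1/2}$ and adds their average to the output of $\Pi$.

**Lemma 1 (Guarantees for Algorithm 1).** Algorithm 1 is $(\epsilon,\delta)$-DP, has SNR $s+s'$, and has error at most

$$m+\frac\phi K+\frac{r\sqrt{\phi/d}}{Ks'}.$$

*Proof:* Let $z_k$ be the channel noise in step 3. The view is a randomized function of the pairs

$$\big(g_k+\Sigma^{1/2}n_k,\ \ g_k+B^{1/2}z_k\big),\qquad k=1,\dots,K.$$

Replacing a record shifts one $g_k$ by $(u-u')/D$. Since $B\succeq\Sigma$, condition (3) gives $\rho$-zCDP with $\rho=\epsilon^2/(9\lambda)$, and $\rho+2\sqrt{\rho\lambda}\le\epsilon$.

If $r>0$, then $B^{-1}\preceq(ds'/r)A$, so step 3 has mean energy at most $ds'$. If $r=0$, nothing is sent in step 3.

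The final error vector is that of $\Pi$ plus independent centered noise with covariance $B/K$. The claim follows from $\operatorname{tr}A^{-1}\le\operatorname{tr}\Sigma^{1/2}\le\sqrt{d\phi}$. $\square$

The residual $g_k-c_k$ is protected by channel noise alone, as in [1]. It remains to show that this residual is small.

### B. Error Analysis

The next lemma is a converse for non-private protocols. It says that if $\mathcal G$ is hard to denoise, then no protocol can aggregate over it accurately.

**Lemma 2 (Converse for arbitrary protocols).** If $Ks\ge1$, the error $m$ of every OMA protocol with SNR $s$ satisfies

$$r\le\sqrt{ds}\,\big(4\sqrt{Km}+16\sqrt\phi\big).$$

*Proof:* See Appendix B.

**Theorem 1.** For every compact convex $\mathcal G$, all $D\ge1$ and $s,s'>0$, and all $K\ge1/s$,

$$M_{\rm O}^{\epsilon,\delta}(s+s')\le\Big(1+\frac{18\sqrt s}{s'}\Big)\Big(M_{\rm O}(s)+\frac\Phi K\Big).\tag{5}$$

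*Proof:* By Lemma 2, the last term in Lemma 1 is at most

$$\frac{\sqrt s}{s'}\Big(4\sqrt{m\phi/K}+16\frac\phi K\Big)\le\frac{18\sqrt s}{s'}\Big(m+\frac\phi K\Big).$$

Take the infimum over $\Pi$ and $\Sigma$. $\square$

For $s\ge1$, doubling the power attains the target up to a constant factor. For small $s$, an additional SNR of $\sqrt s$ does so. By comparison, if the devices add all the noise themselves and forward the noisy residual, the direct bound on the extra error is $\phi/(Ks')$. That bound calls for $s'$ of order one.

Algorithm 1 can also be run at every training iteration, provided the sample gradients always lie in $\mathcal G$. Using $\Sigma/p_t$ at iteration $t$, with $p_t>0$ and $\sum_tp_t\le1$, keeps the whole run $(\epsilon,\delta)$-DP. The gap then obeys (1), with the error bounded as in (5) and $\Phi$ replaced by $\phi/p_t$.

### C. A Matching Lower Bound

**Theorem 2.** There is an absolute constant $c\in(0,1)$ with the following property. For every $d$ and every $\delta\le\min\{1/4,1/d\}$, there is a symmetric polytope $\mathcal G$ in the unit ball such that, for all $s\le c$:

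(i) If $ds\ge36\lambda$, then

$$M_{\rm O}(s)\le\frac{216\,\lambda}{Kds}.$$

(ii) If $D\epsilon\ge\lambda$, $D\sqrt\delta\le s$ and $KD\epsilon s\ge\lambda d$, then

$$M_{\rm O}^{\epsilon,\delta}(s)\ge\frac{c\,\lambda}{KD\epsilon s}.$$

*Proof:* See Appendix C.

Where both parts apply, privacy multiplies the error by at least a constant times $d/(D\epsilon)$. Lowering the SNR within that range does not reduce this factor.

**Corollary 1 (Square-root law).** There is an absolute constant $c_1>0$ with the following property. Fix $\epsilon>0$ and $s\le c_1$. Let $d$ be sufficiently large, $\delta=d^{-3}$, $D=\lceil d\sqrt s/\epsilon\rceil$ and $K\ge\lambda s^{-3/2}$. Then the polytope of Theorem 2 satisfies

$$M_{\rm O}^{\epsilon,\delta}(s+s')\ge c_1\frac{\sqrt s}{s'}\Big(M_{\rm O}(s)+\frac\Phi K\Big)\qquad\text{for all }s'\in[s,\sqrt s].\tag{6}$$

*Proof:* For large $d$ we have $\epsilon\le\lambda/2$, $ds\ge36\lambda$, $D\sqrt\delta\le s$ and $d\sqrt s\le D\epsilon\le2d\sqrt s$. Part (i) and (4) give

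$$M_{\rm O}(s)+\Phi/K\le252\lambda/(Kds).$$

If $2\sqrt{c_1}\le c$, part (ii) applies at SNR $s+s'\le2s'$. It bounds the left side of (6) from below by $c\lambda/(4Kd\sqrt s\,s')$. $\square$

Thus the factor in (5) is optimal up to an absolute constant throughout $s\le s'\le\sqrt s$.

The example satisfies the free-privacy condition of [1, Theorem 1]. With unit gains and unit gradient bounds, that condition reads $2d(s+s')/D^2<\mathcal R_{\sf dp}(\epsilon,\delta)$. The left side is at most $4\epsilon^2/(d\sqrt s)\le\epsilon^2/(9\lambda)$, while the definition in [1] gives $\mathcal R_{\sf dp}\ge\epsilon^2/(8\lambda)$. Uncoded transmission is therefore private at full power. Yet at SNR $2s$, every private protocol is worse than the non-private optimum at SNR $s$ by a factor of order at least $s^{-1/2}$.

## IV. Non-Orthogonal Multiple Access

Under NOMA the natural scale of the error is $K^{-2}$. Let $M_{\rm cur}^{\epsilon,\delta}$ be the optimal error of a trusted curator who holds all $KD$ records and releases an $(\epsilon,\delta)$-DP estimate. Define

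$$S(s)=\lim_{K\to\infty}K^2M_{\rm N}(s),\qquad S_{\rm cur}(\epsilon,\delta)=\lim_{K\to\infty}K^2M_{\rm cur}^{\epsilon,\delta}.$$

Both sequences are nondecreasing, because an extra device with fixed data can be simulated publicly. They are bounded, by uncoded transmission and by the Laplace mechanism respectively. Hence both limits exist and are finite.

**Theorem 3.** Fix a compact convex $\mathcal G$, $D\ge1$, $\epsilon>0$ and $s>0$. For all $0\le\delta<\delta'<1$ and $\tilde s>4s$,

$$\limsup_{K\to\infty}K^2M_{\rm N}^{\epsilon,\delta'}(\tilde s)\le S(s)+S_{\rm cur}(\epsilon,\delta).$$

*Proof:* See Appendix D.

A curator can simulate any protocol, so the corresponding lower limit is at least $\max\{S(\tilde s),S_{\rm cur}(\epsilon,\delta')\}$. Theorem 3 therefore determines the limiting private error up to a factor of two, apart from the slack in SNR and $\delta$.

The reason is that superposition makes transmissions anonymous. A vanishing fraction of the devices can then supply dummy inputs that hide everything except the sum. The construction needs a number of devices that is in general exponential in $d$. It also uses unrestricted bandwidth and the averaging over coins in (2).

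## V. Conclusions

We have compared private wireless aggregation with the best non-private protocol. Under OMA, with enough devices and a small SNR $s$, matching that protocol up to a constant factor and the Gaussian floor takes SNR $\Theta(\sqrt s)$ in the worst case. Under NOMA, in the many-device limit, a constant factor in power suffices.

Three questions remain open. The first is whether the NOMA law holds with polynomially many devices. The second is whether its factor of four in power is needed. The third is whether the Gaussian floor in Theorem 1 can be replaced by the optimal private error over noiseless orthogonal links.

## Appendix

Below, $C,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

### A. Two Standard Facts About OMA

Let $V_1,\dots,V_K$ be independent, with $V_k$ determining the data and private coins of device $k$. Let $\omega$ denote the public coins. Independence, the chain rule and the Gaussian capacity bound give

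$$I(V_k;Y)\le\sum_iI(V_k;y_i\mid y^{i-1},V_{-k},\omega)\le\frac12\sum_i\mathsf E\,x_{k,i}^2\le\frac{ds}2.\tag{7}$$

Under OMA, the likelihood of $Y$ is a product of factors that each involve at most one $V_k$. So the $V_k$ remain independent given $Y$. For centered square-integrable vectors $\xi_k=\xi_k(V_k)$, it follows that

$$\mathsf E\Big\|\sum_k\mathsf E[\xi_k\mid Y]\Big\|^2=\sum_k\mathsf E\big\|\mathsf E[\xi_k\mid Y]\big\|^2.\tag{8}$$

We apply both facts conditionally on a parameter $\theta$.

### B. Proof of Lemma 2

Fix $g\in\mathcal G$ and put

$$f(n)=\operatorname{proj}(g+\Sigma^{1/2}n)-g,\qquad r_g=\mathsf E\|f(n)\|_A^2,\qquad H=A\Sigma^{1/2}=(I+\tau^2\Sigma)^{1/2}.$$

The optimality condition for projection onto a convex set gives

$$\|f(n)\|_A^2\le\langle Hn,f(n)\rangle.\tag{9}$$

Let $\theta,\eta_1,\dots,\eta_K$ be independent $\mathcal N(0,I)$ vectors, and let $n_k=(\theta+\eta_k)/\sqrt2$. Run $\Pi$ with all records of device $k$ equal to $g+f(n_k)$. Define

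$$\bar f(\theta)=\mathsf E[f(n_1)\mid\theta],\qquad e=\hat g-g-\bar f(\theta).$$

The $f(n_k)$ are i.i.d. given $\theta$, and $A\succeq\tau I$. Therefore

$$\mathsf E\|e\|^2\le2m+\frac{2r_g}{\tau K}.\tag{10}$$

The Gaussian vector $\zeta=\sum_k\eta_k-\theta$ is uncorrelated with every $n_k$. It is thus independent of $(n_1,\dots,n_K)$, and hence of $\hat g$. Using $\mathsf E[\theta\mid n_1]=n_1/\sqrt2$ and (9), we get

$$\mathsf E\langle H\zeta,e\rangle=\mathsf E\langle H\theta,f(n_1)\rangle\ge r_g/\sqrt2.\tag{11}$$

Since $e$ is a function of $(\theta,Y)$, we may replace $\zeta$ in (11) by

$$\hat\zeta=\sum_k\hat\eta_k-\theta,\qquad\hat\eta_k=\mathsf E[\eta_k\mid\theta,Y].$$

A law with mean $v$ has relative entropy at least $\|v\|^2/2$ with respect to $\mathcal N(0,I)$. So (7) gives $\mathsf E\|\hat\eta_k\|^2\le ds$. Jensen's inequality gives $\tau^2\mathsf E\|\Sigma^{1/2}\hat\eta_k\|^2\le\tau^2\phi=ds$. Hence $\mathsf E\|H\hat\eta_k\|^2\le2ds$.

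Each $\hat\eta_k$ is centered given $\theta$, and $\operatorname{tr}H^2=d+ds$. By (8) and $Ks\ge1$,

$$\mathsf E\|H\hat\zeta\|^2\le d+ds+2Kds\le4Kds.\tag{12}$$

Applying Cauchy–Schwarz to (11), with (10) and (12), yields

$$r_g^2\le16\,ds\,Km+16\sqrt{ds\,\phi}\;r_g.$$

Thus $r_g\le4\sqrt{dsKm}+16\sqrt{ds\phi}$ for every $g\in\mathcal G$. $\square$

### C. Proof of Theorem 2

The polytope has few enough vertices that a vertex is cheap to name. However, its linear statistics are sub-Gaussian except on very rare sets of vertices, and DP keeps the server's posterior from concentrating on such sets.

**1) The polytope.** Let $N=d\lceil1/\delta\rceil$. For vectors $a_1,\dots,a_N\in\{\pm1\}^d$, let $P$ be the uniform law on the $2N$ labelled vectors $\pm a_i$. Set $\mathcal G=\operatorname{conv}\{\pm a_i/\sqrt d\}$.

**Lemma 3.** The $a_i$ can be chosen so that, for every unit vector $v$, there is a decomposition $\langle v,a\rangle=\alpha(a)+\beta(a)$ with

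$$\mathsf E_P\,e^{\alpha^2/C}\le4,\qquad\mathsf E_P\,\beta^2\le C\sqrt\delta,\qquad|\beta|\le\sqrt d.$$

*Proof:* Draw all entries as independent uniform signs. A $j\times d$ matrix of such signs has operator norm at most $C(\sqrt d+\sqrt j+t)$, except with probability $2e^{-t^2}$ [23, Theorem 4.4.5]. Take $t^2=j\ln(eN/j)+2j$. A union bound over all nonempty index sets has total failure probability at most $\sum_{j\ge1}2e^{-2j}<1$. So some realization satisfies

$$\sum_{i\in J}\langle v,a_i\rangle^2\le C_1\big(d+|J|\ln(eN/|J|)\big)$$

for all unit $v$ and all nonempty $J$.

Let $\beta(a)=\langle v,a\rangle$ on the $d$ pairs $\pm a_i$ with the largest $|\langle v,a_i\rangle|$, and let $\beta=0$ elsewhere. Then $|\beta|\le\sqrt d$ and

$$\mathsf E_P\beta^2\le2C_1(d/N)\ln(eN/d)\le C\sqrt\delta.$$

For $j>d$, the $j$-th largest value of $\langle v,a_i\rangle^2$ is at most $2C_1\ln(eN/j)$. Hence

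$$\mathsf E_Pe^{\alpha^2/(4C_1)}\le\frac1N\sum_{j=1}^N\sqrt{eN/j}\le2\sqrt e<4.\qquad\square$$

**2) Proof of part (i).** Note that $8\le2N\le\delta^{-3}$. Let $h=\lfloor ds/(36\lambda)\rfloor$, so that $h\ge ds/(72\lambda)$.

Device $k$ draws $h$ i.i.d. labelled points $\pm a_i/\sqrt d$ from a law with mean $g_k$. This gives one of $(2N)^h\le e^{ds/12}$ messages. The device sends it in $d$ channel uses, using its own public random codebook with i.i.d. uniform entries $\pm\sqrt s$. The server decodes by maximum likelihood and breaks ties uniformly. For $s\le1$, the union and Bhattacharyya bounds give error probability

$$p\le e^{ds/12}\Big(\frac{1+e^{-s/2}}2\Big)^d\le e^{-ds/12}\le8^{-h}.$$

Averaged over the codebook, all wrong messages are equally likely. Equivalently, the decoder returns the sent message with a known probability $\kappa$, and a uniform message otherwise. Here $1-\kappa\le2p\le1/(3h)$.

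Let $\hat u$ be the average of the decoded points. Then $\mathsf E\hat u=\kappa g_k$ and $\mathsf E\|\hat u\|^2\le\kappa\|g_k\|^2+1/h$. So $\hat u/\kappa$ is unbiased, with variance at most

$$\frac1\kappa-1+\frac1{\kappa^2h}\le\frac3h.$$

Averaging these $K$ independent estimates proves (i).

**3) An information inequality for private channels.** For $\theta\in\mathbb R^d$, define

$$P_\theta(a)=P(a)\big(1+\tfrac12\sin\langle\theta,a\rangle\big).$$

This is a probability law because $P$ is symmetric, and $P_\theta\le\frac32P$. Its score is

$$\psi(a)=\nabla_\theta\ln P_\theta(a)=\chi(a)\,a,\qquad\chi(a)=\frac{\cos\langle\theta,a\rangle}{2+\sin\langle\theta,a\rangle}\in[-1,1].$$

We write $\mathsf E_\theta$ for expectation under $P_\theta$, and note that $\mathsf E_\theta\psi=0$.

**Lemma 4.** Let $a\sim P_\theta$, and let $Y$ have conditional laws $Q_a$. Suppose that $Q_a(\mathcal E)\le\delta^{-1/2}Q_{a'}(\mathcal E)+\delta_1$ for all $a,a'$ and all events $\mathcal E$. Then

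$$\mathsf E\big\|\mathsf E[\psi(a)\mid Y]\big\|^2\le C\,I(a;Y)+2d\,\delta_1.$$

*Proof:* Let $Q$ be the law of $Y$. The ratio $\pi(a,y)=(dQ_a/dQ)(y)$ is the posterior density of $a$ relative to $P_\theta$. Define

$$\iota(y)=\mathsf E_\theta[\pi\ln\pi-\pi+1],\qquad t(y)=\mathsf E_\theta(\pi-\delta^{-1/2})_+\le1.$$

Then $\mathsf E\,\iota(Y)=I(a;Y)$. Averaging the hypothesis over $a'$ and applying it to the event $\{\pi(a,\cdot)>\delta^{-1/2}\}$ gives $\mathsf E\,t(Y)\le\delta_1$.

Fix $y$, and apply Lemma 3 to a unit vector in the direction of $\mathsf E[\psi\mid Y=y]$. This gives

$$\big\|\mathsf E[\psi\mid Y=y]\big\|=\mathsf E_\theta[(\pi-1)\chi\alpha]+\mathsf E_\theta[(\pi-1)\chi\beta].$$

Under $P_\theta$, the variable $\chi\alpha$ is sub-Gaussian with an absolute constant. By the Donsker–Varadhan inequality, the first term is at most $C\sqrt{\iota(y)}$.

For the second term, let $\pi'=\min\{\pi,\delta^{-1/2}\}$. The function $x\ln x-x+1$ has second derivative at least $\sqrt\delta$ on $(0,\delta^{-1/2}]$, and it increases for $x\ge1$. Therefore

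$$\mathsf E_\theta(\pi'-1)^2\le2\delta^{-1/2}\iota(y).$$

Since $\mathsf E_\theta\beta^2\le C\sqrt\delta$, Cauchy–Schwarz bounds the contribution of $\pi'-1$ by $C\sqrt{\iota(y)}$. The contribution of $\pi-\pi'$ is at most $\sqrt d\,t(y)$. Now square, use $t^2\le t$, and average over $y$. $\square$

**4) Proof of part (ii).** Let $\ell=\lfloor\lambda/(2\epsilon)\rfloor$ and $n=\lfloor D/\ell\rfloor$. The hypotheses give

$$D/2\le n\ell\le D,\qquad D\epsilon/\lambda\le n\le4D\epsilon/\lambda,\qquad Kns\ge d.$$

Draw $\theta\sim\mathcal N(0,I/d)$. Given $\theta$, draw $a_{k,i}\sim P_\theta$ independently for $k\le K$ and $i\le n$. Device $k$ holds $\ell$ copies of each $a_{k,i}/\sqrt d$, and its remaining records are zero. Run any $(\epsilon,\delta)$-DP OMA protocol with SNR $s$.

Changing one $a_{k,i}$ changes at most $\ell$ records. Group privacy gives a multiplicative factor $e^{\ell\epsilon}\le\delta^{-1/2}$ and an additive term $\ell e^{\ell\epsilon}\delta\le\ell\sqrt\delta$. Given $\theta$, these bounds survive averaging over the other draws. So Lemma 4 applies to each $a_{k,i}$ with $\delta_1=\ell\sqrt\delta$. Also, by independence and (7),

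$$\sum_iI(a_{k,i};Y\mid\theta)\le ds/2.$$

Let $\Psi=\sum_{k,i}\psi(a_{k,i})-d\,\theta$. This is the $\theta$-gradient of the logarithm of the joint density of $\theta$ and the draws. Using (8) across devices and Cauchy–Schwarz within each device,

$$\mathsf E\big\|\mathsf E[\Psi\mid\theta,Y]\big\|^2\le d^2+Kn\big(Cds+2dn\ell\sqrt\delta\big)\le C_2Knds.\tag{13}$$

The last step uses $D\sqrt\delta\le s$ and $Kns\ge d$.

Let $\bar u(\theta)=\mathsf E_\theta\,a/\sqrt d$ and $\tilde g=D\hat g/(n\ell)$. Since $\|a\|^2=d$,

$$\operatorname{div}\bar u(\theta)=\tfrac12\sqrt d\;\mathsf E_P\cos\langle\theta,a\rangle.$$

For each fixed $a$, the variable $\langle\theta,a\rangle$ is standard normal. Integration by parts in $\theta$ therefore gives

$$\mathsf E\langle\Psi,\tilde g-\bar u(\theta)\rangle=\mathsf E\operatorname{div}\bar u(\theta)=\tfrac12\sqrt{d/e}\ge\sqrt d/4.$$

The vector $\tilde g-\bar u(\theta)$ is a function of $(\theta,Y)$. By Cauchy–Schwarz and (13),

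$$\mathsf E\|\tilde g-\bar u(\theta)\|^2\ge\frac1{16C_2Kns}.$$

The vector $D\bar g/(n\ell)$ is an average of $Kn$ conditionally i.i.d. unit vectors with mean $\bar u(\theta)$. Its mean squared distance from $\bar u(\theta)$ is thus at most $1/(Kn)$. For $s\le1/(64C_2)$, the triangle inequality in $L^2$ gives

$$\mathsf E\|\hat g-\bar g\|^2\ge\Big(\frac{n\ell}D\Big)^2\frac1{64C_2Kns}\ge\frac\lambda{1024\,C_2KD\epsilon s}.$$

The worst-case error is at least this average. $\square$

### D. Proof of Theorem 3

After a translation, assume that $0\in\mathcal G$. Fix $\eta>0$, and set $\sigma^2=\eta/d$ and $\nu=\eta^{-2}$. Choose a finite net $\mathcal Q\subset\mathcal G$ whose nearest-point map $q$ satisfies $\|u-q(u)\|\le\eta\sigma$ on $\mathcal G$. Let $z\sim\mathcal N(0,I)$.

**1) The curator's noise.** Take an $(\epsilon,\delta)$-DP curator for $K_0$ devices with error at most $(S_{\rm cur}(\epsilon,\delta)+\eta)/K_0^2$. Precede it by a random permutation of the records, which preserves both guarantees. Run it on $K_0D$ i.i.d. uniform records from $\mathcal Q$, and set $\xi=K_0(\hat g-\bar g)$. The conditional law of $\xi$ depends only on the histogram of the records.

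Let $\xi_u$ have the law of $\xi$ given that the first record is $u$. This conditioning multiplies the law of the histogram by $|\mathcal Q|$ times the empirical frequency of $u$. That factor tends to one in $L^1$ as $K_0\to\infty$. Fix $K_0$ so that every $\xi_u$ is within total variation $\eta$ of $\xi$.

The vector $\xi_u+u/D$ equals $K_0\hat g$ minus $1/D$ times the sum of the other records. Its laws for different $u\in\mathcal Q$ therefore satisfy the $(\epsilon,\delta)$ inequality. Moreover, for any $u\in\mathcal G$, the laws of $\sigma z+u/D$ and $\sigma z+q(u)/D$ are within total variation $\eta$. Hence, for every $K$, the statistic

$$Z=\sum_kg_k+\xi+\sigma z\tag{14}$$

is $(\epsilon,\,\delta+2\eta(1+e^\epsilon))$-DP, where $\xi$ and $z$ are independent. We center $\xi$, which does not affect privacy. Then $\mathsf E\|\xi+\sigma z\|^2\le S_{\rm cur}(\epsilon,\delta)+2\eta$.

**2) The protocol.** Let $\Pi$ be a NOMA protocol for $K'$ devices with SNR $s$ and error at most $(S(s)+\eta)/K'^2$. We choose $K'$ after $K$. Call the devices of $\Pi$ *slots*. The *idle* version of a slot has all-zero data and publicly drawn coins.

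- Device $k$ creates one real item $q(g_k)$. For each $u\in\mathcal Q$, it also creates an independent $\mathrm{Poisson}(\nu/K)$ number of dummy items equal to $u$. Each item is privately assigned an independent uniform slot.
- For each of its items, the device simulates the assigned slot on $D$ copies of the item, with fresh private coins. It subtracts the idle symbol of that slot, and transmits the sum of these differences. All parties add the idle symbols of all $K'$ slots to each channel output before passing it to $\Pi$. Let $\hat W$ be $K'$ times the output of $\Pi$, and let $W$ be the sum of all items.
- In one further block, device $k$ sends $\sigma^{-1}$ times the difference between $g_k$ and the sum of its items. One device, chosen publicly and uniformly, privately draws $\xi$ and adds $\xi/\sigma$. After scaling by $\sigma$, the server receives $Z-W$.
- The server outputs the Euclidean projection of $(\hat W+Z-W)/K$ onto $\mathcal G$.

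**3) Error.** If all items have distinct slots, the second step is an exact run of $\Pi$ on the items padded with zeros. Conditionally on the items and slots, $\mathsf E\|\hat W-W\|^2\le S(s)+\eta$ in that case. The noise $\xi+\sigma z$ is centered and independent of $\hat W-W$.

For fixed $K$, the probability of a collision tends to zero as $K'\to\infty$. On that event, the projection bounds the squared error by the squared diameter of $\mathcal G$. For large $K'$, the error is therefore at most

$$\big(S(s)+S_{\rm cur}(\epsilon,\delta)+4\eta\big)/K^2.$$

**4) Energy.** A device has $1+J$ items, where $J\sim\mathrm{Poisson}(\nu|\mathcal Q|/K)$. Each item contributes the difference of two signals satisfying (2), so its budget has mean at most $4ds$. By Cauchy–Schwarz, the device's mean budget in the second step is at most $4ds\,\mathsf E(1+J)^2$. This tends to $4ds$ as $K\to\infty$, uniformly in $K'$.

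In the last block, the real item contributes a vector of norm at most $\eta$. The contributions of the dummies and of $\xi$ tend to zero in $L^2$. The protocol thus has SNR $\tilde s$ when $\eta$ is small and $K$ is large.

**5) Privacy.** The channel adds the signals of the items regardless of who owns them. So the view is a randomized function of two independent objects: the multiset of all items, and the statistic $Z$ in (14).

The total dummy counts of the net points are independent $\mathrm{Poisson}(\nu)$ variables. For such a variable $X$, the total variation between $X$ and $X+1$ is

$$\tfrac12\mathsf E|X/\nu-1|\le\frac1{2\sqrt\nu}.$$

Replacing a record changes at most one real item. It therefore changes the law of the multiset by at most $\nu^{-1/2}=\eta$ in total variation. The protocol is thus $(\epsilon,\,\delta+\eta(3+2e^\epsilon))$-DP. Letting $\eta\to0$ completes the proof. $\square$
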